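# Nearly linear-time Newton steps in high-dimensional penalized state-space models with long memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We study maximum a posteriori inference in log-concave state-space models with $d$ state variables, $T$ time steps and $b$ arbitrary linear measurements per step, when the blocks of the prior Hessian are diagonal. Pnevmatikakis and Paninski approximate the Newton direction by low-rank updates. Their guarantee needs a stability condition and a sufficiently high threshold, and their cost is quadratic in the memory length $\tau$ of the prior. We give a randomized algorithm whose approximate Hessian satisfies $(1-\epsilon)H\preceq\tilde H\preceq H$ for every positive definite prior Hessian of this form. It takes $\tilde O(bdT+b^2(\tau+b)T)$ operations, where accuracy and signal-to-noise ratio enter only through logarithms. For fixed $b$ and all $\tau\le d$, this is the cost of reading the input up to logarithmic factors. The resulting Newton method converges globally, and quadratically near the solution. We also show that a smaller power of $\tau/d$ in the range $\tau>d$ would improve on conjugate gradients for general dense ridge regression.

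## 1 Introduction

Inference in a state-space model is linear in the length $T$ of the series, but it is expensive in the state dimension $d$. In applications such as tracking a receptive field or a drifting regression vector, $d$ is large and each time step brings only a small number $b$ of measurements.

Building on Paninski (2010), Pnevmatikakis and Paninski (2012) treated this situation with the Low-Rank Block-Thomas (LRBT) algorithm. It stores each forward covariance as a prior term minus a matrix of rank $k$, and it computes a Newton direction in $O(k^2dT)$ operations. Their Theorem 3.4 assumes a stability condition with constant $r<1$ and a truncation threshold $\theta$ close enough to one. It concludes that $\|\tilde H-H\|=O(1-\theta)$ and that the direction gives a convergent inexact Newton method. They estimate heuristically that $k$ is of order $b\tau\log(1/(1-\theta))$, where $\tau\approx1/(1-r)$ is the memory length of the prior.

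The method is therefore linear in $d$ only when the memory is short. Yet about $d/b$ steps are needed to measure every direction of the state once. If the state persists for that long, the rank can be of order $d$ and the cost is cubic again. Later low-rank filters and smoothers also work with factors of size $d\times k$ (Pnevmatikakis et al., 2014; Schmidt et al., 2023; Pförtner et al., 2025; Marzouk et al., 2026).

Here we remove the polynomial dependence on the memory length throughout the range $\tau\le d$, for fixed $b$. We also strengthen both conclusions of the LRBT theorem: the error is relative in every direction, and convergence is quadratic. Neither conclusion needs a stability condition. Table 1 compares our cost with the best bounds we know.

**Table 1:** Cost of one high-accuracy Newton direction for $b=1$, diagonal prior blocks and $\tau\le d$, without logarithmic factors.

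| Method | Cost |
|---|---|
| Exact Kalman or semiseparable recursions (e.g. Foreman-Mackey et al., 2017) | $d^2T$ |
| LRBT, at its estimated rank | $dT\tau^2$ |
| Diagonally preconditioned conjugate gradients in measurement space | $dT\tau$ |
| Banded factorization in measurement space, with fast matrix multiplication | $dT\tau^{\omega-2}$ |
| **Theorem 3.5** | $dT$ |

The third and fourth rows are what standard methods give for the matrix $K$ in (3) below. Even the recently announced bound $\omega\le9/4$ on the matrix multiplication exponent (OpenAI, 2026) leaves a factor $\tau^{1/4}$. Our algorithm uses no fast matrix multiplication.

The idea is to pass through a sequence of priors whose memory lengths double. At memory length $2^j$, we compress the covariance of all measurements to $\tilde O(b^2T2^j)$ numbers, whatever the value of $d$. Each level is solved with two calls to the previous one. The number of calls thus doubles exactly when the size halves, and all levels obey the same cost bound.

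## 2 Problem Setup

Let $f$ be the negative log posterior of the path $x=(x_1,\dots,x_T)$, with $x_t\in\mathbb R^d$. The prior is Markovian. The observation at time $t$ depends on $B_tx_t$, where $B_t$ is a $b\times d$ matrix and $b\le d$. At the current iterate, write $\nabla$ for the gradient of $f$, $H$ for its Hessian, and $s=-H^{-1}\nabla$ for the Newton direction. Then

$$
H=P+B^\top B,\qquad B=\operatorname{blkdiag}\{W_t^{-1/2}B_t\}. \tag{1}
$$

The nonnegative diagonal matrix $W_t^{-1}$ holds the curvatures of the likelihood. The prior Hessian $P$ is block tridiagonal, with diagonal blocks $D_t$ and off-diagonal blocks $-E_t$.

**Standing assumption.** *The matrices $D_t$ and $E_t$ are diagonal, and $P\succ0$.*

This is the setting in which LRBT is derived. It means that $P$ is a direct sum of $d$ tridiagonal $T\times T$ matrices, one for each coordinate. Their entries may vary arbitrarily over time and across coordinates. We assume nothing further about $B_t$ and $W_t$.

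We count exact real arithmetic operations, with square roots and random draws at unit cost. We write $\|z\|_H^2=z^\top Hz$, and $X\approx_\eta Y$ for $e^{-\eta}Y\preceq X\preceq e^\eta Y$. The number of nonzero entries of $F$ is $\operatorname{nnz}(F)$, and $N=bT$ is the total number of measurements.

## 3 Fast Inference

### 3.1 Memory Length and Sparse Factors

**Definition 3.1.** *Let $D=\operatorname{blkdiag}\{D_t\}$. The memory length $\tau\ge1$ and the signal-to-noise ratio $\sigma$ are given by*

$$
\tau^{-2}=\lambda_{\min}(D^{-1/2}PD^{-1/2}),\qquad \sigma=\max_t\|W_t^{-1/2}B_tD_t^{-1/2}\|_F^2 .
$$

Section 4 relates $\tau$ to $1/(1-r)$. For an accuracy $\epsilon\le1/2$ and a failure probability $\delta\le1/2$, put

$$
L=\log\frac{2dT\tau(1+\sigma)}{\epsilon\delta}.
$$

The notation $\tilde O$ hides only powers of $L$.

Semidefinite inequalities are preserved by a change of variables, so in this section we rescale to $D=I$. Changing the sign of $x_t$ for odd $t$ turns $P$ into $2I-P$. Hence

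$$
\tau^{-2}I\preceq P\preceq2I. \tag{2}
$$

As in dual methods for data assimilation (Courtier, 1997), we move to measurement space by the Woodbury identity:

$$
H^{-1}=P^{-1}-P^{-1}B^\top K^{-1}BP^{-1},\qquad K=I+BP^{-1}B^\top. \tag{3}
$$

A product with the $N\times N$ matrix $K$ costs $O(bdT)$.

Let $J$ be the least integer with $P\succ4^{-J}I$. Then $J\ge1$ and $\tau<2^J\le2\tau$. It is found by $J$ Cholesky tests of cost $O(dT)$ each, so $\tau$ need not be known. Let $J_0$ be the least positive integer with $4^{J_0}\ge\sigma$. For $-J_0\le j\le J$ define

$$
K_j=I+BC_jB^\top,\qquad C_j=\begin{cases}4^jI,&j<0,\\ (P+4^{-j}I)^{-1},&j\ge0.\end{cases}
$$

We have $C_{j-1}\preceq C_j\preceq4C_{j-1}$, where the case $j=0$ uses (2). Also $C_J\preceq P^{-1}\preceq2C_J$ and $\|B\|^2\le\sigma$. Therefore

$$
I\preceq K_{-J_0}\preceq2I,\qquad K_{j-1}\preceq K_j\preceq4K_{j-1},\qquad K_J\preceq K\preceq2K_J. \tag{4}
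$$

With $\Lambda=1+4^J\sigma$ we also have

$$
P\preceq H\preceq\Lambda P. \tag{5}
$$

For $j<0$ we have $K_j=I+F_jF_j^\top$ with $F_j=2^jB$. For $j\ge0$ we need a similar factor that has both few entries in total and short columns.

**Proposition 3.2.** *Let $0\le j\le J$, $0<\eta\le1/8$ and $w_j=\lceil2^j\log(2^{j+5}\sqrt T/\eta)\rceil$. In $O(bdT\log2T)$ operations one can compute an $N\times dT$ matrix $F_j$ such that*

1. *$I+F_jF_j^\top\approx_{\eta/2}K_j$;*
2. *$\operatorname{nnz}(F_j)=O(bdT\log2T)$;*
3. *each column of $F_j$ has at most $2bw_j$ nonzero entries.*

*Proof.* Let $Q$ be one of the $d$ tridiagonal summands of $P+4^{-j}I$. Its spectrum lies in $[4^{-j},3]$, and so does that of each principal submatrix.

*Exact factor.* For an interval $\mathcal I\subseteq\{1,\dots,T\}$, let $Q_{\mathcal I}$ be the principal submatrix and let $m$ be a midpoint. Let $\mathcal I_-$ and $\mathcal I_+$ be the possibly empty parts of $\mathcal I$ on either side of $m$. Put $h=Q_{\mathcal I}^{-1}e_m$ and $v_{\mathcal I}=h/\sqrt{h(m)}$. Deleting $m$ decouples the two parts, so block inversion gives

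$$
Q_{\mathcal I}^{-1}=v_{\mathcal I}v_{\mathcal I}^\top+Q_{\mathcal I_-}^{-1}+Q_{\mathcal I_+}^{-1},
$$

where all terms are padded with zeros. Recursing from $\{1,\dots,T\}$ gives $Q^{-1}=SS^\top$, where $S$ is the $T\times T$ matrix with columns $v_{\mathcal I}$. The intervals at each depth are disjoint, and each column needs one tridiagonal solve of size $|\mathcal I|$. So $S$ has $O(T\log2T)$ nonzero entries and is computed in that time.

*Truncation.* Obtain $S'$ from $S$ by zeroing, in each column, the entries at distance at least $w_j$ from its midpoint. The scaled Chebyshev polynomial $\pi$ of degree $w_j$ for $[4^{-j},3]$ has $\pi(0)=1$, and on that interval

$$
|\pi|\le2\left(\frac{\sqrt3\,2^j-1}{\sqrt3\,2^j+1}\right)^{w_j}\le2e^{-w_j/2^j}.
$$

Write $\pi(z)=1-zp(z)$. Then $h-p(Q_{\mathcal I})e_m=\pi(Q_{\mathcal I})h$. Since $\deg p<w_j$, the vector $p(Q_{\mathcal I})e_m$ vanishes at distance at least $w_j$ from $m$. The deleted part of $h$ therefore has norm at most $2e^{-w_j/2^j}\|h\|$. As $\|S\|_F^2=\operatorname{tr}Q^{-1}\le4^jT$, we get

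$$
\|Q^{1/2}(S-S')\|\le\sqrt3\cdot2e^{-w_j/2^j}\cdot2^j\sqrt T\le\eta/8 .
$$

The matrix $Q^{1/2}S$ is orthogonal, so the singular values of $Q^{1/2}S'$ lie in $[1-\eta/8,1+\eta/8]$. Thus $S'S'^\top\approx_{\eta/2}Q^{-1}$.

*Measurements.* Let $S_j$ be the direct sum of the $d$ matrices $S'$, and set $F_j=BS_j$. This gives the first claim. Each column of $B$ has at most $b$ nonzero entries, so each nonzero entry of $S_j$ produces at most $b$ nonzero entries of $F_j$. The other two claims and the cost follow. □

### 3.2 Sampling the Factors

The matrix $F_j$ has $dT$ columns but only $bT$ rows, so most columns can be dropped. We use the leverage score sampling of Spielman and Srivastava (2011), with scores estimated from a crude solver. The technique is standard, and we prove the form we need.

**Lemma 3.3.** *Let $F\in\mathbb R^{N\times n}$ and $G=I+FF^\top$. Let $Z$ be symmetric with $aG^{-1}\preceq Z\preceq8G^{-1}$, for a known $a\in(0,1]$. For $0<\eta\le1/8$ and $0<\delta'<1$ set*

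$$
q=\lceil12\log(6n/\delta')\rceil,\qquad R=\frac{\eta^2}{48\log(6N/\delta')},\qquad M=\frac{256N}{a^2R}.
$$

*There is a procedure $\mathrm{Sample}(F,Z)$ that uses $q$ products with $Z$ and $O(q(\operatorname{nnz}(F)+N+n))$ other operations. It either reports failure or returns a matrix $\tilde F$ made of at most $2M$ rescaled columns of $F$. With probability at least $1-\delta'$, it returns $\tilde F$ with $I+\tilde F\tilde F^\top\approx_{\eta/2}G$.*

*Proof.* Ignore zero columns. For each other column $f_i$ put $g_i=G^{-1/2}f_i$ and $\ell_i=\|g_i\|^2$. Then $\sum_ig_ig_i^\top\preceq I$ and $\sum_i\ell_i\le N$.

Draw an $(N+n)\times q$ standard Gaussian matrix $\Gamma$. Within the stated cost, compute

$$
\Omega=Z\,[\,I\;\;F\,]\,\Gamma,\qquad \hat\ell_i=\frac{2}{a^2q}\|\Omega^\top f_i\|^2 .
$$

The variable $\|\Omega^\top f_i\|^2$ is $f_i^\top ZGZf_i$ times a $\chi^2_q$ variable. The spectrum of $G^{1/2}ZG^{1/2}$ lies in $[a,8]$, so $a^2\ell_i\le f_i^\top ZGZf_i\le64\ell_i$. A $\chi_q^2$ variable leaves $[q/2,2q]$ with probability at most $2e^{-q/12}$. Hence, except with probability $\delta'/3$,

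$$
\ell_i\le\hat\ell_i\le256\,\ell_i/a^2\quad\text{for all }i.
$$

Condition on this event. Keep column $i$ independently with probability $p_i=\min(1,\hat\ell_i/R)$, and divide each kept column by $\sqrt{p_i}$. Report failure if more than $2M$ columns are kept. The expected number is at most $M$, so by the Chernoff bound this happens with probability at most $e^{-M/3}\le\delta'/3$.

Let $\xi_i$ indicate that column $i$ is kept, and put $X_i=(\xi_i/p_i-1)g_ig_i^\top$. Then

$$
G^{-1/2}(I+\tilde F\tilde F^\top)G^{-1/2}-I=\sum_iX_i .
$$

If $p_i=1$ then $X_i=0$. Otherwise $\ell_i/p_i\le R$, so $\|X_i\|\le R$ and $\mathbb EX_i^2\preceq R\,g_ig_i^\top$.

The matrix Bernstein inequality (Tropp, 2012, Theorem 1.4) applies to independent centered symmetric $N\times N$ matrices with $\|X_i\|\le R$ and $\|\sum_i\mathbb EX_i^2\|\le v$. It gives

$$
\Pr\Big(\big\|\textstyle\sum_iX_i\big\|\ge t\Big)\le2N\exp\big(-t^2/(2v+2Rt/3)\big).
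$$

With $v=R$ and $t=\eta/4$, this is at most $\delta'/3$. Finally, $[1-\eta/4,1+\eta/4]\subset[e^{-\eta/2},e^{\eta/2}]$. □

### 3.3 The Memory-Doubling Algorithm

Algorithm 1 builds an approximate inverse $Z_j$ of each $K_j$ in turn. The operator $Z_{j-1}$ serves both to sample $F_j$ and to precondition the sampled matrix. The parameters are

$$
\eta=\frac1{4(J+1)},\qquad\kappa=3(J+3),\qquad a=\frac1{2\kappa},\qquad\delta'=\frac{\delta}{J+J_0}.
$$

Set $\kappa_j=2$ for $j<0$, and $\kappa_j=e^{4\eta}(\kappa_{j-1}+1)$ for $j\ge0$. Induction gives

$$
\kappa_j\le e^{4\eta(j+1)}(j+3)\le\kappa\qquad(-1\le j\le J). \tag{6}
$$

---

**Algorithm 1** Memory doubling (computes $\tilde s=-\tilde H^{-1}\nabla$)

1. Set $Z_{-J_0}=I/2$.
2. For $j=-J_0+1,\dots,J$:
   - Form $F_j$. *(cost $O(bdTL)$)*
   - Set $\tilde F_j=\mathrm{Sample}(F_j,Z_{j-1})$, stopping on failure, and let $\tilde K_j=I+\tilde F_j\tilde F_j^\top$. *(cost $O(bdTL^2)$ and $O(L)$ products with $Z_{j-1}$)*
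   - If $j<0$, form the block diagonal matrix $Z_j=e^{-\eta}\tilde K_j^{-1}$. *(cost $O(b^3TL^5)$)*
   - If $j\ge0$, put $u=e^{-\eta}/\kappa_{j-1}$ and $v=4e^\eta$, and define
$$
Z_j=\frac{4e^{-\eta}}{(u+v)^2}\,Z_{j-1}\big((u+v)I-\tilde K_jZ_{j-1}\big).
$$
3. With $n_*=\lceil2\kappa\log(\Lambda/\epsilon)\rceil$, define
$$
Y=\tfrac12\sum_{i=0}^{n_*-1}\big(I-\tfrac12Z_JK\big)^iZ_J,\qquad \tilde H^{-1}=P^{-1}-P^{-1}B^\top YBP^{-1}.
$$
4. Return $\tilde s=-\tilde H^{-1}\nabla$. *(cost $O(L^2)$ products with $K$ and $Z_J$)*

---

For $j\ge0$, the operators $\tilde K_j$ and $Z_j$ are only applied to vectors and are never formed. The same holds for $Y$ and $\tilde H^{-1}$.

Losing a constant factor in quality at each level would cost a power of $\tau$. The quadratic polynomial in step 2 avoids this by cancelling the factor 4 in (4).

**Proposition 3.4.** *With probability at least $1-\delta$, Algorithm 1 does not fail, and for all $-J_0\le j\le J$,*

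$$
\kappa_j^{-1}K_j^{-1}\preceq Z_j\preceq K_j^{-1}. \tag{7}
$$

*Proof.* Every $Z_j$ is symmetric, and (7) holds for $j=-J_0$ by (4). Suppose it holds for $j-1$. Then (4) gives

$$
\kappa_{j-1}^{-1}K_j^{-1}\preceq Z_{j-1}\preceq4K_j^{-1}. \tag{8}
$$

We have $I+F_jF_j^\top\approx_{\eta/2}K_j$, $e^{\eta/2}\le2$ and $\kappa_{j-1}\le\kappa$. So Lemma 3.3 applies, conditionally on all earlier random choices. Except with probability $\delta'$, it yields $\tilde K_j\approx_\eta K_j$.

If $j<0$, then $e^{-2\eta}K_j^{-1}\preceq Z_j\preceq K_j^{-1}$. Since $e^{2\eta}\le2$, this proves (7).

If $j\ge0$, then (8) shows that $X=\tilde K_j^{1/2}Z_{j-1}\tilde K_j^{1/2}$ has spectrum in $[u,v]$. Moreover

$$
\tilde K_j^{1/2}Z_j\tilde K_j^{1/2}=e^{-\eta}\phi(X),\qquad\phi(z)=\frac{4z(u+v-z)}{(u+v)^2}.
$$

On $[u,v]$ we have $4uv/(u+v)^2\le\phi\le1$. Consequently

$$
e^{-2\eta}\frac{4uv}{(u+v)^2}K_j^{-1}\preceq Z_j\preceq K_j^{-1}.
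$$

This implies (7), because

$$
e^{2\eta}\frac{(u+v)^2}{4uv}\le e^{2\eta}\Big(\frac v{4u}+1\Big)=e^{2\eta}\big(e^{2\eta}\kappa_{j-1}+1\big)\le\kappa_j .
$$

A union bound over the $J+J_0$ levels completes the proof. □

We can now state the main result.

**Theorem 3.5.** *Let $H$ be as in (1), under the standing assumption, and let $0<\epsilon,\delta\le1/2$. Algorithm 1 uses*

$$
O\big(bdT\,L^3+b^2(\tau+b)T\,L^9\big) \tag{9}
$$

*operations and $O(bdTL^2)$ memory, with absolute implied constants. With probability at least $1-\delta$, the following hold:*

1. *$\tilde H$ is symmetric and $H^{-1}\preceq\tilde H^{-1}\preceq(1+\epsilon)H^{-1}$. In particular, $(1-\epsilon)H\preceq\tilde H\preceq H$ and $\|\tilde H-H\|\le\epsilon\|H\|$.*
2. *For every $\nabla\ne0$, the vector $\tilde s$ is a descent direction, with*
$$
\nabla^\top\tilde s\le\nabla^\top s<0,\qquad\|\tilde s-s\|_H\le\epsilon\|s\|_H .
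$$

*When $b(\tau+b)=O(d)$, the cost is $\tilde O(bdT)$, which is nearly linear in the size of the input.*

*Proof.* *Accuracy.* Assume (7). By (4) and (6), the matrix $X=\frac12K^{1/2}Z_JK^{1/2}$ has spectrum in $[1/(2\kappa),1]$. Summing the geometric series gives

$$
K^{1/2}YK^{1/2}=I-(I-X)^{n_*}.
$$

So $Y$ is symmetric and $0\preceq K^{-1}-Y\preceq(\epsilon/\Lambda)K^{-1}$. By (3) and (5),

$$
0\preceq\tilde H^{-1}-H^{-1}=P^{-1}B^\top(K^{-1}-Y)BP^{-1}\preceq\frac\epsilon\Lambda\big(P^{-1}-H^{-1}\big)\preceq\epsilon H^{-1}.
$$

This proves part 1. Part 2 follows from $\tilde H^{-1}\succeq H^{-1}$ and $\|H^{1/2}\tilde H^{-1}H^{1/2}-I\|\le\epsilon$.

*Cost of applying $Z_j$.* Each of $J$, $J_0$, $q$, $1/a$ and $1/\eta$ is $O(L)$. Hence $M=O(bTL^5)$ and $w_j=O(2^jL)$. For $j\ge0$, Proposition 3.2 gives

$$
\operatorname{nnz}(\tilde F_j)\le4Mbw_j=O(b^2T2^jL^6).
$$

Let $c_j$ be the cost of one product with $Z_j$. For $j<0$ we have $c_j=O(b^2T)$. For $j\ge0$, the product uses $Z_{j-1}$ twice and $\tilde K_j$ once, so

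$$
c_j\le2c_{j-1}+O(b^2T2^jL^6).
$$

Dividing by $2^j$ and summing gives $c_j=O(b^2T2^jL^7)$. In particular, $c_J=O(b^2\tau TL^7)$.

*Total cost.* Over all levels, forming and sampling the factors costs $O(bdTL^3)$, plus $q\sum_jc_{j-1}=O(b^2\tau TL^8)$ for the products with $Z_{j-1}$. For $j<0$, each sampled column lies in a single time block. Forming and inverting $\tilde K_j$ then costs $O(Mb^2+b^3T)$, or $O(b^3TL^6)$ over all such levels. Step 4 costs $O(n_*(bdT+c_J))$ with $n_*=O(L^2)$. These terms sum to (9).

*Memory.* The columns of $\tilde F_j$ are rescaled columns of $F_j$. Each of the $O(L)$ levels therefore needs $O(bdTL)$ storage. □

**Remark 3.6.** *The direction can be certified, so that randomness affects only the running time.* Run Algorithm 1 with accuracy $\epsilon/\Lambda$ and $\delta=1/2$. Compute $\rho=H\tilde s+\nabla$, and accept if

$$
\Lambda\,\rho^\top P^{-1}\rho\le\epsilon^2\,\nabla^\top P^{-1}\nabla .
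$$

Otherwise repeat. By (5), an accepted direction satisfies

$$
\|\tilde s-s\|_H^2=\rho^\top H^{-1}\rho\le\rho^\top P^{-1}\rho\le\epsilon^2\|s\|_H^2.
$$

A successful run is always accepted, since then $\Lambda\rho^\top P^{-1}\rho\le\Lambda^2\rho^\top H^{-1}\rho\le\epsilon^2\nabla^\top H^{-1}\nabla\le\epsilon^2\nabla^\top P^{-1}\nabla$. The expected cost is still (9).

Accuracy enters the cost only through $L$, so we can afford the tolerances that give quadratic convergence. The argument is the usual one for inexact Newton methods (Dembo et al., 1982).

**Corollary 3.7.** *Suppose that $f\in C^3(\mathbb R^{dT})$ has a minimizer and that the standing assumption holds at every point. At each iterate, compute a certified direction with $\epsilon=\min(1/2,\|\nabla\|)$. Take the first step size $t\in\{1,\frac12,\frac14,\dots\}$ with $f(x+t\tilde s)\le f(x)+\frac t4\nabla^\top\tilde s$. From any starting point, the iterates converge to the MAP path, and the convergence is eventually quadratic.*

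*Proof.* The function $f$ is strictly convex and has a minimizer, so its initial sublevel set is compact. On that set, $H\succeq\alpha I$ for some $\alpha>0$. With $\nu=\|s\|_H$, the certificate gives

$$
-\nabla^\top\tilde s\ge\nu^2/2,\qquad\|\tilde s\|^2\le9\nu^2/(4\alpha).
$$

All trial points therefore lie in a fixed ball, on which $\nabla^2f\preceq\beta I$ and the third derivatives are bounded. Every $t\le\alpha/(3\beta)$ passes the line search, so each iteration lowers $f$ by at least $\alpha\nu^2/(48\beta)$. Hence $\nu\to0$ and $\nabla\to0$, and the iterates converge.

Now $\epsilon\to0$. Taylor's formula gives $f(x+\tilde s)-f(x)=-(\frac12+o(1))\nu^2$, while $\frac14\nabla^\top\tilde s=-(\frac14+o(1))\nu^2$. So $t=1$ is eventually accepted. The next gradient then has norm at most $\|H(\tilde s-s)\|+O(\|\tilde s\|^2)=O(\|\nabla\|^2)$. □

**Remark 3.8.** If the prior blocks are diagonal in a common basis with a fast transform, $O(bT)$ transforms reduce the problem to our setting. Positive semidefinite low-rank terms added to the blocks $D_t$ can be treated as extra rows of $B$. Negative low-rank terms, as in group norms, are not covered by (9). If subtracting them leaves a Hessian $H'$ with $H/\gamma\preceq H'\preceq H$, then conjugate gradients preconditioned by $\tilde H^{-1}$ needs $O(\sqrt\gamma\log(1/\epsilon))$ iterations.

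## 4 State Priors and Their Memory Length

Apart from logarithms, the prior affects (9) only through $\tau$. We now bound $\tau$ for the usual priors, working in the original variables.

### 4.1 Stable and Gaussian Priors

Let $\tilde D_1=D_1$ and $\tilde D_t=D_t-E_{t-1}\tilde D_{t-1}^{-1}E_{t-1}$ be the block pivots of $P$. The rank estimate for LRBT rests on the condition $\|\tilde D_t^{-1}E_t\|\le r<1$. (Its Theorem 3.4 is printed with $D_t$ in place of $\tilde D_t$.)

**Proposition 4.1.**

1. *If $\|\tilde D_t^{-1}E_t\|\le r<1$ and $\tilde D_t\preceq\chi\tilde D_{t'}$ for all $t,t'$, then $\tau\le\sqrt{2\chi}/(1-r)$.*
2. *Let $x_1\sim\mathcal N(0,V)$ and $x_{t+1}\mid x_t\sim\mathcal N(Ax_t,V)$, with $A$ and $V\succ0$ diagonal and $\|A\|\le1$. Then $\tau\le\sqrt2\,\min\{T,\,1/(1-\|A\|)\}$.*

*Proof.* It suffices to treat one coordinate.

In part 1, let the pivots be $p_t\in[p,\chi p]$, and put $a_t=E_t/p_t$, with $a_T=0$. Then

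$$
x^\top Px=\sum_tp_t(x_t-a_tx_{t+1})^2\ge p(1-r)^2\|x\|^2,
$$

while $D_t=p_t+a_{t-1}^2p_{t-1}\le2\chi p$.

In part 2, $x^\top Px=\|(I-AU)x\|^2/V$, where $U$ is the lower shift matrix and $A,V$ are now scalars. The claim follows from $\|(I-AU)^{-1}\|\le\sum_{i<T}|A|^i$ and $D_t\le2/V$. □

Some normalization such as $\chi$ is necessary. The substitution $x_t=c^tx_t'$ multiplies $\tilde D_t^{-1}E_t$ by $c$, so every problem can be rescaled to satisfy the stability condition alone.

With Gaussian observations, one Newton step gives the smoothed means. For the prior in part 2 and fixed $b$, these are therefore computable to high accuracy in $\tilde O(dT)$ operations whenever $\|A\|\le1-1/d$, for any sequence of measurement vectors.

### 4.2 Sparse Priors

Take a Gaussian prior with Hessian $P_0\succeq\alpha I$ and memory length $\tau_0$. Add the smoothed fused lasso penalty

$$
\lambda_1\sum_{t,i}\psi_\mu(x_{t,i})+\lambda_2\sum_{t,i}\psi_\mu(x_{t+1,i}-x_{t,i}),\qquad\psi_\mu(z)=\sqrt{z^2+\mu^2}.
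$$

The Hessian $P_1$ of the first sum is diagonal and nonnegative. Since $0<\psi_\mu''\le1/\mu$, the Hessian of the second sum is positive semidefinite, with diagonal entries at most $2\lambda_2/\mu$. Hence $D\preceq\tau_0^2P_0+P_1+(2\lambda_2/\mu)I$, which gives

$$
\tau^2\le\tau_0^2+\frac{2\lambda_2}{\alpha\mu}. \tag{10}
$$

This bound holds at every iterate and for every likelihood, so (9) and (10) bound the cost of each Newton step in advance. Smoothing the $l_1$ term affects only logarithms. Smoothing the total variation term introduces a factor $\mu^{-1/2}$, but only in the part of (9) that is not proportional to $d$.

## 5 Applications

### 5.1 Smoothing a Slowly Varying State

The gap between Theorem 3.5 and LRBT does not come from a loose rank estimate. Take $d=T=n\ge5$ and $b=1$. Use the Gaussian prior with $V=I$ and $A=rI$, where $r=1-1/n$. Let the rows $B_t$ be orthonormal, and let the observations $y_t$ have unit Gaussian noise. Algorithm 1 then costs $\tilde O(n^2)$.

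**Proposition 5.1.** *In this example, any run of LRBT whose approximate Hessian satisfies $\tilde H\succeq H/2$ forms low-rank factors with $\Omega(n^3)$ entries in total.*

*Proof.* LRBT forms matrices $L_t$ of size $d\times k_t$, with $k_t\le k_{t-1}+1$. The last diagonal block of its $\tilde H^{-1}$ is $\tilde D_n^{-1}-L_n\Sigma_nL_n^\top$. Here

$$
\tilde D_n^{-1}=\operatorname{Cov}(x_n)=\frac{1-r^{2n}}{1-r^2}I\succeq\frac{(1-e^{-2})n}2I\succ\frac{2n}5I .
$$

Let $l=\lfloor n/5\rfloor$. For $t>n-l$, the errors $B_tx_n-r^{n-t}y_t$ are independent, with variance at most $n-t+1\le l$. So for every unit vector $z$ in the span of the last $l$ measurement vectors, the posterior variance of $z^\top x_n$ is at most $n/5$.

If $k_n<l$, one such $z$ has $L_n^\top z=0$, which contradicts $\tilde H^{-1}\preceq2H^{-1}$. Thus $k_n\ge l$, and $\sum_tdk_t\ge nl^2/2$. □

### 5.2 Dense Ridge Regression and Longer Memory

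For $b=1$ our bound is $\tilde O(dT(1+\tau/d))$. Lowering the exponent of the last factor would have consequences for unstructured linear systems.

**Proposition 5.2.** *Suppose that, for $b=1$ and some $c\ge0$, an operator satisfying part 1 of Theorem 3.5 can always be built and applied in $\tilde O(dT(1+\tau/d)^c)$ operations. Let $U\in\mathbb R^{n\times n}$ with $\|U\|\le1$, and let $\xi\ge1$. Then systems in $G=U^\top U+\xi^{-1}I$ can be solved to relative error $\epsilon$ in the $G$-norm in $n^2\xi^{c/2}\operatorname{polylog}(n\xi/(\epsilon\delta))$ operations, with probability at least $1-\delta$.*

*Proof.* Take $d=T=n$, and let $B_t$ be the $t$-th row of $U$. Define $H$ by

$$
x^\top Hx=\mathcal E+\frac1{n\xi}\sum_t\|x_t\|^2+\sum_t(B_tx_t)^2,\qquad\mathcal E=n\sum_{t<n}\|x_{t+1}-x_t\|^2 .
$$

Here $D_t\preceq3nI$ and $P\succeq I/(n\xi)$, so $\tau\le n\sqrt{3\xi}$.

Let $\Sigma$ be the inverse of the first diagonal block of $H^{-1}$, so that $z^\top\Sigma z=\min\{x^\top Hx:x_1=z\}$. Constant paths show that $\Sigma\preceq G$. For any path with $x_1=z$, the Cauchy–Schwarz inequality gives

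$$
\sum_t\big(B_t(x_t-z)\big)^2\le n\sum_{t<n}\|U(x_{t+1}-x_t)\|^2\le\mathcal E,\qquad\frac1{n\xi}\sum_t\|x_t-z\|^2\le\mathcal E .
$$

Therefore $z^\top Gz\le2(x^\top Hx-\mathcal E)+4\mathcal E\le4x^\top Hx$, and so $\Sigma\succeq G/4$.

Build $\tilde H^{-1}$ with accuracy $1/2$. Its first diagonal block lies between $G^{-1}$ and $6G^{-1}$. Richardson iteration with this block as preconditioner solves the system in $O(\log(1/\epsilon))$ steps. □

Our exponent $c=1$ corresponds to the conjugate gradient cost $n^2\sqrt\xi$. When $\xi$ is a small power of $n$, we know of no polynomial improvement on that cost in the worst case. Proposition 5.2 is a reduction and does not give an unconditional lower bound.

## 6 Discussion

With diagonal prior blocks and a fixed number of measurements per step, a Newton direction costs nearly as little as a gradient for all memory lengths up to the state dimension. Pnevmatikakis and Paninski (2012) asked about the convergence rate relative to exact Newton, the choice of threshold, and a priori estimates for non-Gaussian and nonsmooth models. Corollary 3.7, Remark 3.6 and bound (10) answer the corresponding questions for Algorithm 1. They are not statements about LRBT itself.

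The individual tools have earlier sources. The exact factor in Proposition 3.2 is nested dissection (George, 1973) on a path, and the truncation uses the argument of Demko et al. (1984). Jurek and Katzfuss (2022) use hierarchical sparse covariance factors for filtering, in space rather than in time. Sampling along a chain of regularized matrices follows Li et al. (2013) and Kapralov et al. (2014). Polynomial stabilization between levels is due to Axelsson and Vassilevski (1989), and recursion on sparsified matrices underlies the Laplacian solver of Spielman and Teng (2014).

The closest general solver is that of Dereziński and Sidford (2025), who combine a regularized chain with sketching. Their bounds are at least quadratic in the dimension of the system and depend on an averaged condition number. For state-space problems, Daužickaitė et al. (2021) study randomized low-rank preconditioners, and Paltorp et al. (2026) develop exact semiseparable recursions. Our contribution is a chain in which regularizing the prior shortens its memory. Each level then has a factor of nearly input size with short columns, and the sampled levels shrink just fast enough to pay for the recursion.

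Our result concerns exact arithmetic. We have not optimized the logarithmic factors or run experiments, and LRBT may well be faster in practice at small ranks. We do not know whether the same cost is possible for general tree-coupled dynamics or for negative low-rank terms in the prior, both of which LRBT is designed to handle.
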